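# On the exact uniform error of the zonoid depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

For any two distributions on $\mathbb R^d$ with finite first moment, we determine the uniform distance between their zonoid depths up to absolute constants. For every such distribution, the uniform error of the empirical zonoid depth converges almost surely to an explicit constant, which is zero if and only if the convex core of the distribution is polyhedral at each of its points. For $n$ independent observations from a log-concave density, the expected uniform error has exact order $\min\{1,\sqrt{d/n}\}$.

*Keywords:* Convex core, Rate of convergence, Uniform consistency, Zonoid depth

*AMS subject classifications:* 62H12, 60D05, 62G20

## 1. Introduction

A data depth ranks the points of $\mathbb R^d$ from central to outlying with respect to a distribution $P$. The *zonoid depth* of Koshevoy and Mosler [7] gives a point $x$ the largest mass of a portion of $P$ whose mean is $x$. In practice $P$ is replaced by an approximation, and the depth is evaluated at points that depend on the data. The relevant error is therefore the uniform one.

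The empirical halfspace depth is uniformly consistent for every distribution [4]. For the zonoid depth, pointwise consistency in the interior of the convex hull of the support is Theorem 7.1 (iii) of [7]. Cascos and López-Díaz obtained uniform convergence along convergent sequences $P_n\to P$ in Theorem 3.1 of [1], and deduced strong uniform consistency. They assume that

**(C)** $P(\partial H)=0$ whenever $H$ is a closed halfspace of probability one.

Dyckerhoff proved uniform convergence for general continuous convex depths in Theorems 4.6 and 4.8 of [5], and applied this to the zonoid depth of distributions with a density. For the zonoid depth, these results give sufficient conditions on $P$ and no error bounds. The related quantitative work that we know of concerns empirical trimmed regions [13] and a univariate counterpart of the depth at a fixed point [11].

In this note we remove (C) and replace the convergence statement of [1] by a two-sided estimate. Assuming only finite first moments, Theorem 3.1 shows that the uniform distance between two zonoid depths lies between $1/5$ and $4$ times a weighted relative error of stop-loss transforms. This characterizes uniform convergence along arbitrary sequences. It also gives, up to absolute constants, the modulus of continuity of the depth in the Wasserstein distance, and shows that (C) is equivalent to that continuity.

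Empirical distributions need much less than (C), but some condition is necessary when $d\ge2$. Theorem 3.2 finds the almost sure limit of their uniform error for every $P$ with finite first moment, and hence the exact condition for consistency. Theorem 3.3 gives the order of the expected error, in both sample size and dimension, for independent samples from any log-concave density.

Section 2 fixes the notation and states the tools that we use. Section 3 contains the results and their proofs.

## 2. Preliminaries

All probabilities are Borel probabilities on $\mathbb R^d$ **with finite first moment**. We write $Pf=\int f\,dP$ and $t_+=\max\{t,0\}$, and we set $0/0=0$ and $\sup\emptyset=0$. The symbol $\lesssim$ denotes inequality up to an absolute constant. Let $\mathcal A$ be the set of affine functions $\ell:\mathbb R^d\to\mathbb R$, and $\mathcal A_1$ the subset with $\|\nabla\ell\|=1$.

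The *lift zonoid* [8] is the compact convex set
$$\mathrm Z(P)=\Big\{\Big(Pg,\int yg(y)\,dP(y)\Big):\ g:\mathbb R^d\to[0,1]\text{ measurable}\Big\},$$
and the *zonoid depth* is
$$D_P(x)=\max\{\alpha\ge0:\ (\alpha,\alpha x)\in \mathrm Z(P)\}.$$
The regions $\{D_P\ge\alpha\}$, $0<\alpha\le1$, are nonempty, compact and convex. Since $1/D_P(x)$ is the gauge of $\mathrm Z(P)$ at $(1,x)$, the function $1/D_P:\mathbb R^d\to[1,\infty]$ is convex.

The set $\mathrm{cc}(P)=\{D_P>0\}$ consists of the means of the probabilities with a bounded density with respect to $P$. It is the *convex core* of Csiszár and Matúš [3]. For $x\in\mathbb R^d$, the convex cone generated by $\mathrm{cc}(P)-x$ is
$$T_x=T_x(P)=\Big\{\int (y-x)g(y)\,dP(y):\ g\ge0\text{ bounded and measurable}\Big\}.$$
Let $L_x=T_x\cap(-T_x)$, which is a linear subspace. Taking for $g$ the indicator of an open halfspace shows that
$$\langle u,\cdot\rangle\le0\text{ on }T_x\quad\Longrightarrow\quad P\{y:\langle u,y-x\rangle\le0\}=1.\tag{1}$$

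We call $x\in\mathrm{cc}(P)$ *polyhedral* if $T_x$ is generated by finitely many vectors, and *singular* otherwise. Put
$$\Delta(P)=\sup\{P(x+L_x):x\text{ singular}\},\qquad \theta(P)=\sup\{P(\partial H):P(H)=1\},$$
where $H$ ranges over closed halfspaces. Condition (C) says that $\theta(P)=0$. If $x$ is singular, then $T_x\neq\mathbb R^d$, so $T_x$ lies in a halfspace whose boundary contains $L_x$. Hence (1) gives $\Delta(P)\le\theta(P)$.

Convergence in the Wasserstein distance $W_1$ is equivalent to weak convergence together with convergence of the first absolute moments of the coordinates. As $\ell_+$ is 1-Lipschitz for $\ell\in\mathcal A_1$, the stop-loss distance satisfies
$$d_{SL}(P,Q):=\sup_{\ell\in\mathcal A_1}|P\ell_+-Q\ell_+|\le W_1(P,Q).$$

The empirical distribution of $X_1,\dots,X_n$ is denoted by $\hat P_n$ and its depth by $D_n$. The underlying probability space is complete, so that the suprema below are measurable. The following two known facts are needed only for Theorem 3.3.

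- For independent observations with law $P$ and $0<\sigma\le1$, let $V_n(\sigma)$ be the supremum of $|\hat P_n(H)-P(H)|$ over closed halfspaces with $P(H)\le\sigma^2$. Then
$$\mathrm E V_n(\sigma)\lesssim \sigma\sqrt{\tfrac dn\log\tfrac e\sigma}+\tfrac dn\log\tfrac e\sigma .\tag{2}$$
This is Corollary 5.1 of [2], combined with the entropy bound of Theorem 2.6.4 of [14] for a class of VC dimension $d+1$.
- If $P$ has a log-concave density, mean zero and identity covariance, and $\|u\|=1$, then $\xi=\langle u,\cdot\rangle$ has a log-concave survival function and a density bounded by $1$. Moreover, $P(\xi\ge0)\ge1/e$ and $P\xi^4\lesssim1$ (Section 5 of [10]).

## 3. Main results

We start with a dual description of the depth. Formula (4) is the polar form of its definition. On the real line it corresponds to the minimization formula for the buffered probability of exceedance [12].

**Lemma 3.1.** *For all $x\in\mathbb R^d$ and $\ell\in\mathcal A$,*
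$$D_P(x)\,\ell(x)\le P\ell_+.\tag{3}$$
*If $D_P(x)<\alpha<1$, some $\ell\in\mathcal A$ satisfies $P(\ell\ge0)\ge\alpha$ and $P\ell_+<\alpha\ell(x)$. Consequently,*
$$D_P(x)=\inf\{P\ell_+:\ \ell\in\mathcal A,\ \ell(x)=1\}.\tag{4}$$

*Proof.* If $g$ represents the point $D_P(x)(1,x)$ of $\mathrm Z(P)$, then $D_P(x)\ell(x)=P(g\ell)\le P\ell_+$.

If $D_P(x)<\alpha<1$, separation gives $\ell\in\mathcal A_1$ with $\ell(z)<\ell(x)$ for all $z\in\{D_P\ge\alpha\}$. After adding a constant, we have $P(\ell>0)\le\alpha\le P(\ell\ge0)$. Choose $g$ with $1_{\{\ell>0\}}\le g\le1_{\{\ell\ge0\}}$ and $Pg=\alpha$. The point $z=\alpha^{-1}\int yg\,dP$ has depth at least $\alpha$, so $P\ell_+=\alpha\ell(z)<\alpha\ell(x)$.

Formula (4) follows by rescaling $\ell$, or by taking $\ell\equiv1$ when $D_P(x)=1$. □

For two probabilities $P$ and $Q$, define
$$R(P,Q)=\sup_{\ell\in\mathcal A}\ \max\{P(\ell\ge0),Q(\ell\ge0)\}\,\frac{|P\ell_+-Q\ell_+|}{\max\{P\ell_+,Q\ell_+\}}.\tag{5}$$
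The fraction is at most one. It is invariant under positive scaling of $\ell$ and vanishes for constant $\ell$, so $\mathcal A$ may be replaced by $\mathcal A_1$.

**Theorem 3.1.** *For every $d$ and all probabilities $P,Q$ on $\mathbb R^d$ with finite first moment,*
$$\tfrac15R(P,Q)\le\|D_P-D_Q\|_\infty\le4R(P,Q).$$
*In particular, $D_{P_n}\to D_P$ uniformly if and only if $R(P_n,P)\to0$.*

*Proof.* For the upper bound, fix $x$ and $r>R(P,Q)$, and put $\alpha=D_P(x)+2r$. By symmetry it suffices to show that $D_Q(x)\le\alpha+2r$. This is trivial if $\alpha\ge1$. Otherwise take $\ell$ from Lemma 3.1. As $P(\ell\ge0)\ge\alpha$, definition (5) gives $(1-r/\alpha)Q\ell_+\le P\ell_+$. By (3) and $\alpha\ge2r$,
$$D_Q(x)\le\frac{Q\ell_+}{\ell(x)}\le\frac{\alpha}{1-r/\alpha}=\alpha+\frac{\alpha r}{\alpha-r}\le\alpha+2r .$$

For the lower bound, let $\varepsilon=\|D_P-D_Q\|_\infty$, fix $\ell$, and write $p=P\ell_+$ and $q=Q\ell_+$. By symmetry assume that $a=P(\ell\ge0)\ge Q(\ell\ge0)$. We must show that $a|p-q|/\max\{p,q\}\le5\varepsilon$, so we may suppose that $a>5\varepsilon$. Put $r=\varepsilon/a<1/5$.

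The mean $x$ of $P$ conditioned on $\{\ell\ge0\}$ satisfies $D_P(x)\ge a$ and $a\ell(x)=p$. Hence $D_Q(x)\ge(1-r)a$, and some $g_1$ with values in $[0,1]$ satisfies
$$Qg_1=(1-r)a,\qquad Q(g_1\ell)=(1-r)p .$$
Thus $q\ge(1-r)p$, which settles the case $q\le p$.

If $q>p$, let $g=(g_1+1_{\{\ell>0\}})/2$, $m=Qg$ and $z=m^{-1}\int yg\,dQ$. Then
$$D_Q(z)\ge m\ge\frac{(1-r)a}2,\qquad m\ell(z)=\frac{(1-r)p+q}2>0.$$
Since $D_P(z)\ge m-\varepsilon$, inequality (3) yields
$$p\ge\Big(1-\frac\varepsilon m\Big)m\ell(z)\ge\frac{1-3r}{1-r}\cdot\frac{(1-r)p+q}{2}.$$
Rearranging,
$$\frac pq\ge\frac{1-3r}{(1-r)(1+3r)}\ge\frac{1-3r}{1+2r}\ge1-5r,$$
so $a(q-p)/q\le5\varepsilon$. □

The next corollary is a quantitative form of Theorem 3.1 of [1], together with its converse. For $t>0$, let
$$\omega_P(t)=\sup_{\ell\in\mathcal A_1}\frac{t\,P(\ell\ge0)}{t+P\ell_+}.$$
This function is nondecreasing, and $\omega_P(st)\le s\,\omega_P(t)$ for $s\ge1$.

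**Corollary 3.1.** *The following hold for probabilities with finite first moment.*

1. *If $t>0$ and $d_{SL}(P,Q)\le t$, then $\|D_P-D_Q\|_\infty\le32\,\omega_P(t)$. Moreover,*
$$\tfrac15\,\omega_P(t)\le\sup_{Q:\,W_1(P,Q)\le t}\|D_P-D_Q\|_\infty\le32\,\omega_P(t).$$
2. *$\lim_{t\downarrow0}\omega_P(t)=\theta(P)$.*
3. *If $D_{P_n}\to D_P$ uniformly, then $W_1(P_n,P)\to0$. The reverse implication holds for all sequences $\{P_n\}$ if and only if $P$ satisfies (C).*

*Proof.* To prove 1, fix $\ell\in\mathcal A_1$ and put $p=P\ell_+$ and $b=\max\{P(\ell\ge0),Q(\ell\ge0)\}$. The fraction in (5) is at most $4t/(p+3t)$, because it is bounded by $1$, and by $t/p$ when $p>t$.

The assumption $d_{SL}(P,Q)\le t$ implies $P(\ell+s)_+\ge p+bs-2t$ for $s\ge0$. Let $s_0$ be the least $s\ge0$ with $P(\ell+s\ge0)\ge b/2$. Then
$$P(\ell+s_0)_+=p+\int_0^{s_0}P(\ell+s\ge0)\,ds\le p+bs_0/2 .$$
These two inequalities give $bs_0/2\le2t$, and hence $P(\ell+s_0)_+\le p+2t$. Therefore $\omega_P(t)\ge bt/(2(p+3t))$. It follows that $R(P,Q)\le8\omega_P(t)$, and Theorem 3.1 gives the upper bounds.

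For the lower bound, take $\ell\in\mathcal A_1$ with $a=P(\ell\ge0)>0$. Obtain $Q$ from $P$ by translating the mass in $\{\ell\ge0\}$ by $(t/a)\nabla\ell$. Then $W_1(P,Q)\le t$ and $Q\ell_+=P\ell_++t$, so $R(P,Q)\ge at/(t+P\ell_+)$. Theorem 3.1 applies again.

In 2, the inequality $\omega_P\ge\theta(P)$ follows by considering those $\ell$ with $P\ell_+=0$. Conversely, suppose that the limit exceeds $c>0$. Then there are $\ell_k\in\mathcal A_1$ with $P(\ell_k\ge0)>c$ and $P(\ell_k)_+\to0$. These properties bound $\ell_k(0)$ from below and from above, respectively, so a subsequence converges to some $\ell\in\mathcal A_1$. Fatou's lemma gives $P\ell_+=0$ and $P(\ell\ge0)\ge c$. Hence $\theta(P)\ge c$.

In 3, uniform convergence and Theorem 3.1 give $P_n\ell_+\to P\ell_+$ whenever $P\ell_+>0$. The same holds if $P\ell_+=0$, by comparison with $\ell+s$, where $s>0$ makes $P(\ell+s)_+$ positive and arbitrarily small. Thus the convex functions $s\mapsto P_n(\ell+s)_+$ converge pointwise. Their right derivatives $P_n(\ell+s\ge0)$ then converge to $P(\ell+s\ge0)$ at its continuity points. By the Cramér–Wold theorem, $P_n\to P$ weakly. Since also $P_n|\ell|\to P|\ell|$ for all $\ell$, we have $W_1(P_n,P)\to0$. The last assertion follows from 1 and 2. □

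**Remark 3.1.** Theorem 3.1 of [1] is worded in terms of weak convergence, but uniform integrability must be understood there. Indeed, let $P$ be uniform on $[0,1]$ and $P_n=(1-1/n)P+\delta_{2n}/n$. The mean of $P_n$ has depth one for $P_n$ and zero for $P$.

**Remark 3.2.** For independent observations with finite second moment, $\mathrm E\,d_{SL}(\hat P_n,P)=O(n^{-1/2})$. This follows from Theorems 2.6.7 and 2.14.1 of [14], since $\{\ell_+-\ell_+(0):\ell\in\mathcal A_1\}$ is a VC-subgraph class with envelope $\|y\|$. Corollary 3.1 with $t=n^{-1/2}+d_{SL}(\hat P_n,P)$ then gives
$$\mathrm E\|D_n-D_P\|_\infty=O\big(\omega_P(n^{-1/2})\big).$$

When (C) fails, the behaviour of the empirical depth is governed by $\Delta(P)$ rather than $\theta(P)$. Two lemmas are needed.

**Lemma 3.2.** *The following statements hold.*

1. *$\Delta(P)=\sup\{D_P(x):x\text{ singular}\}$.*
2. *If $Q$ has finite support and $x$ is singular for $P$, then $\|D_P-D_Q\|_\infty\ge\min\{D_P(x),D_Q(x)\}$. Consequently, $\|D_P-D_Q\|_\infty\ge\Delta(P)/2$ for every finitely supported $Q$.*

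*Proof.* Let $x$ be singular and $A=x+L_x$. Choose $0\le g\le1$ with $Pg=D_P(x)$ and $\int(y-x)g\,dP=0$. For every Borel set $B$,
$$\int_B(y-x)g\,dP=-\int_{B^c}(y-x)g\,dP\in L_x .$$
Projecting onto $L_x^\perp$ shows that $g=0$ almost everywhere outside $A$. Hence $0<D_P(x)\le P(A)$.

Let $z$ be the mean of $P$ conditioned on $A$. Then $D_P(z)\ge P(A)$ and $x-z\in L_x\subset T_x$. Also
$$D_P(x)(z-x)=\int(y-z)(1_A-g)\,dP\in T_z.$$
The relations $x-z\in T_x$ and $z-x\in T_z$ imply $T_z\subset T_x$ and $T_x\subset T_z$, respectively. So $z$ is singular, and 1 follows.

In 2, $\mathrm{cc}(Q)$ is a polytope, so $T_x(Q)$ is finitely generated and differs from $T_x(P)$. Thus, for one of the two orderings $(\mu,\nu)$ of $(P,Q)$, there is $y\in\mathrm{cc}(\mu)$ with $y-x\notin T_x(\nu)$. The points $x_t=x+t(y-x)$, $0<t<1$, satisfy $D_\nu(x_t)=0$. On the other hand, convexity of $1/D_\mu$ gives $\liminf_{t\downarrow0}D_\mu(x_t)\ge D_\mu(x)$. This proves the first inequality. The second follows from it, from 1, and from $D_Q(x)\ge D_P(x)-\|D_P-D_Q\|_\infty$. □

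**Lemma 3.3.** *Let $X_1,X_2,\dots$ be stationary and ergodic with law $P$. For each $x\in\mathbb R^d$, almost surely $\liminf_nD_n(x)\ge D_P(x)$.*

*Proof.* Suppose that $\alpha=D_P(x)>0$, and choose $0\le g\le1$ with $Pg=\alpha$ and $\int(y-x)g\,dP=0$. Let $V$ be the smallest linear subspace such that $g\,dP$ is concentrated on $x+V$. Define
$$\varphi(v)=\int(1+\langle v,y-x\rangle)_+\,g(y)\,dP(y),\qquad v\in V,$$
and define $\varphi_n$ in the same way from $\hat P_n$. Almost surely $g\,d\hat P_n$ is concentrated on $x+V$, so (4) gives $D_n(x)\ge\inf_V\varphi_n$.

We have $\varphi\ge\alpha=\varphi(0)$. For $v\in V\setminus\{0\}$, the function $\langle v,y-x\rangle$ has integral zero under $g\,dP$ and does not vanish almost everywhere, so its positive part has positive integral. By homogeneity and compactness, $\varphi(v)\ge c\|v\|$ on $V$ for some $c>0$.

By the ergodic theorem, almost surely $\varphi_n\to\varphi$ on a countable dense subset of $V$, and hence locally uniformly, by convexity. Eventually $\varphi_n(v)>\varphi_n(0)$ for all $v\in V$ of norm $2/c$, so $\varphi_n$ attains its infimum in the ball of that radius. Therefore $\inf_V\varphi_n\to\alpha$. □

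At polyhedral points, the next proof adapts the argument behind the upper semicontinuity of convex functions on polytopes, due to Gale, Klee and Rockafellar [6].

**Theorem 3.2.** *Let $P$ have finite first moment, and let $X_1,X_2,\dots$ be independent with law $P$, or more generally stationary and ergodic with law $P$. Then*
$$\lim_n\ \sup_{x\in\mathbb R^d}|D_n(x)-D_P(x)|=\Delta(P)\qquad\text{almost surely.}$$

*Proof.* If $\Delta(P)>0$, apply Lemmas 3.2 and 3.3 to a sequence of singular points whose depths tend to $\Delta(P)$. This shows that the lower limit is at least $\Delta(P)$.

For the upper limit, fix $\eta>0$. We claim that each $x$ has a nonrandom neighbourhood $U$ such that
$$\limsup_n\sup_U|D_n-D_P|\le\Delta(P)+2\eta\quad\text{almost surely.}\tag{6}$$
By (4), there are $\ell\in\mathcal A$ and $0<c<1$ with $\ell(x)=1$ and $P\ell_+/c<D_P(x)+\eta$. By (3) and the ergodic theorem, almost surely for large $n$,
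$$\max\{D_P,D_n\}\le D_P(x)+\eta\quad\text{on }\{\ell>c\}.\tag{7}$$
If $x$ is singular or lies outside $\mathrm{cc}(P)$, then $D_P(x)\le\Delta(P)$, and (6) follows.

Now let $x$ be polyhedral. Choose $y_0=x,y_1,\dots,y_k\in\mathrm{cc}(P)$ such that the vectors $y_j-x$ generate $T_x$. This cone is an intersection of finitely many closed halfspaces, so $P(x+T_x)=1$ by (1). Thus $D_P$ and, almost surely, all the $D_n$ vanish outside $x+T_x$.

For $0<t<1$, let $\Pi_t=(1-t)x+t\,\mathrm{conv}\{y_0,\dots,y_k\}$. By Carathéodory's theorem, each $v\in T_x$ is a nonnegative combination of linearly independent generators. The coefficients are therefore bounded by a fixed multiple of $\|v\|$, and so $\Pi_t$ is a neighbourhood of $x$ relative to $x+T_x$. For every $Q$, convexity gives
$$\inf_{\Pi_t}D_Q\ge\Big(\frac{1-t}{D_Q(x)}+t\max_j\frac1{D_Q(y_j)}\Big)^{-1}.$$
Fix $t$ so small that the right side exceeds $D_P(x)-\eta$ for $Q=P$. By Lemma 3.3, almost surely the same holds for $Q=\hat P_n$ and all large $n$.

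Choose a neighbourhood $U\subset\{\ell>c\}$ of $x$ with $U\cap(x+T_x)\subset\Pi_t$. In view of (7), for large $n$ and at each point of $U$, the two depths either both vanish or both lie within $\eta$ of $D_P(x)$. This proves (6).

Finally, $D_Q(z)\|z\|\le\int\|y\|\,dQ$ for every $Q$. Hence, outside a fixed closed ball, $D_P\le\eta$ and almost surely $D_n\le\eta$ for large $n$. Cover the ball by finitely many neighbourhoods satisfying (6), and let $\eta\to0$ along a sequence. □

**Corollary 3.2.** *For $P$ with finite first moment, the following are equivalent:*

1. *the empirical zonoid depth is strongly uniformly consistent;*
2. *$D_P$ is a uniform limit of zonoid depths of finitely supported probabilities;*
3. *every point of $\mathrm{cc}(P)$ is polyhedral.*

*They hold under (C), whenever $d=1$, and whenever $P$ has independent coordinates.*

*Proof.* By Lemma 3.2, statement 3 is equivalent to $\Delta(P)=0$ and follows from 2. Theorem 3.2 shows that 3 implies 1, and clearly 1 implies 2.

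Under (C), we have $\Delta(P)\le\theta(P)=0$. On the line, all convex cones containing $0$ are finitely generated. For independent coordinates, $\mathrm{cc}(P)$ is the product of the marginal cores, because products and marginals of bounded densities are bounded. At each of its points, $T_x$ is then a product of cones in $\mathbb R$. □

**Example 3.1.** Let $\mu$ be an exponential distribution and $0<p<1$. The probabilities
$$P=(p\delta_0+(1-p)\mu)^{\otimes2},\qquad P'=p\delta_{(0,0)}+(1-p)\mu^{\otimes2}$$
have the same support and the same marginals, and both violate (C). The empirical depth is uniformly consistent for $P$. In contrast, $\mathrm{cc}(P')=\{(0,0)\}\cup(0,\infty)^2$, whose only singular point is the origin. The uniform error for $P'$ therefore tends to $p$ almost surely.

Condition (C) alone yields no rate, even for densities with bounded support.

**Example 3.2.** Let $r_n\to0$ be positive, and put $n_1=1$ and $w_2=1/4$. For $k\ge2$, choose $n_k>n_{k-1}$ with $r_{n_k}\le w_k/k$, and put $w_{k+1}=\min\{w_k/2,1/(4n_k)\}$. Set $w_1=1-\sum_{k\ge2}w_k$ and $t_k=1-2^{-k}$. Let $P$ spread mass $w_k$ uniformly over $I_k=[t_k,t_k+2^{-k-2}w_{k+1}]$.

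For $k\ge2$, with probability at least $1/2$ none of $n_k$ independent observations lies to the right of $I_k$. On that event, $\ell(y)=y-t_k$ satisfies $\hat P_{n_k}\ell_+\le2^{-k-2}w_{k+1}\le P\ell_+/2$. Theorem 3.1 then gives
$$\|D_{n_k}-D_P\|_\infty\ge w_k/10\ge k\,r_{n_k}/10 .$$

Under log-concavity, the two halves of Theorem 3.1 lead to matching bounds.

**Theorem 3.3.** *There are absolute constants $c_1,c_2>0$ such that, for all $n,d\ge1$, every $P$ with a log-concave density on $\mathbb R^d$, and independent observations with law $P$,*
$$c_1\min\{1,\sqrt{d/n}\}\le\mathrm E\sup_{x\in\mathbb R^d}|D_n(x)-D_P(x)|\le c_2\min\{1,\sqrt{d/n}\}.$$

*Proof.* The depth is affine invariant, so we assume that $P$ has mean zero and identity covariance. Put $\varepsilon=\sqrt{d/n}$. For the upper bound we may suppose that $\varepsilon\le1/2$.

Let $\mathcal L$ consist of the functions $\lambda=a\ell/P\ell_+$, where $\ell\in\mathcal A_1$ and $a=P(\ell\ge0)>\varepsilon$. Since $\ell$ has a density bounded by one, $P\ell_+\ge a^2/2$, and so $\|\nabla\lambda\|\le2/\varepsilon$. For $Q=\hat P_n$, the weight in (5) is at most $P(\ell\ge0)+V_n(1)$. Therefore
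$$R(P,\hat P_n)\le V_n(1)+\varepsilon+\sup_{\lambda\in\mathcal L}|(\hat P_n-P)\lambda_+|,\tag{8}$$
and $\mathrm EV_n(1)\lesssim\varepsilon$ by (2).

For $\lambda\in\mathcal L$ we have $P\lambda_+=P(\lambda\ge0)=a$, so $P(\lambda\ge3)\le a/3$. Log-concavity of the survival function gives
$$P(\lambda\ge t)\le e^{1-t/3},\qquad t\ge0.\tag{9}$$
Let $\tau=6\log(4/\varepsilon^2)$, and write
$$\lambda_+=\int_0^\tau1_{\{\lambda\ge t\}}\,dt+(\lambda-\tau)_+.$$
By (9) and (2), the contribution of the integral to the expected supremum in (8) is at most
$$\int_0^\tau\mathrm EV_n\big(\min\{1,e^{1/2-t/6}\}\big)\,dt\lesssim\int_0^\tau\big(\varepsilon e^{-t/6}\sqrt{1+t}+\varepsilon^2(1+t)\big)\,dt\lesssim\varepsilon .$$

For the remaining term, (9) gives $Pe^{\lambda/6}\le1+e\le4$. Hence $(\lambda-\tau)/6$ belongs to
$$\mathcal K=\{\kappa\in\mathcal A:\ Pe^\kappa\le\varepsilon^2,\ \|\nabla\kappa\|\le1/\varepsilon\}.$$
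Since $P\kappa_+\le\varepsilon^2$ on $\mathcal K$, it suffices to show that $\mathrm E\sup_{\mathcal K}\hat P_n\kappa_+\lesssim\varepsilon$.

Partition the ball of radius $1/\varepsilon$ into at most $(5/\varepsilon^2)^d$ cells of diameter at most $\varepsilon$, and group the members of $\mathcal K$ by the cell containing their gradient. By Jensen's inequality, $\kappa(0)=P\kappa\le0$ on $\mathcal K$. In each nonempty group we can thus choose $\kappa_j$ whose value at $0$ is within $\varepsilon$ of the supremum over that group. Every $\kappa\in\mathcal K$ then satisfies
$$\kappa_+\le(\kappa_j)_++\varepsilon+\varepsilon|\langle u,\cdot\rangle|\tag{10}$$
for some $j$ and some unit vector $u$.

By independence, $\mathrm E\exp(n\hat P_n(\kappa_j)_+)\le(1+\varepsilon^2)^n\le e^d$. Summing over $j$ and applying Jensen's inequality, we get
$$\mathrm E\max_j\hat P_n(\kappa_j)_+\le\varepsilon^2\big(1+\log(5/\varepsilon^2)\big)\lesssim\varepsilon.$$
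With independent random signs $s_i$, symmetrization and the contraction inequality (Theorem 4.12 of [9]) give
$$\mathrm E\sup_{\|u\|=1}\hat P_n|\langle u,\cdot\rangle|\le1+4\,\mathrm E\Big\|\frac1n\sum_{i=1}^ns_iX_i\Big\|\le1+4\varepsilon .$$
By (10), $\mathrm E\sup_{\mathcal K}\hat P_n\kappa_+\lesssim\varepsilon$. Thus $\mathrm ER(P,\hat P_n)\lesssim\varepsilon$, and Theorem 3.1 yields the upper bound.

For the lower bound, $\varepsilon$ is arbitrary. Let $\bar X$ be the sample mean, which is almost surely nonzero, and let $\ell=\langle\bar X/\|\bar X\|,\cdot\rangle$. Then
$$P\ell_+=P(-\ell)_+\le\tfrac12,\qquad\hat P_n\ell_+-\hat P_n(-\ell)_+=\|\bar X\|.$$
For one of the functions $\pm\ell$, the numerator in (5) is at least $\|\bar X\|/2$, so the fraction is at least $\|\bar X\|/(1+\|\bar X\|)$. The weight is at least $1/e$. By Theorem 3.1,
$$\|D_n-D_P\|_\infty\ge\frac1{5e}\,\frac{\|\bar X\|}{1+\|\bar X\|}.$$
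We have $\mathrm E\|\bar X\|^2=\varepsilon^2$. The fourth moment bound for the coordinates gives $\mathrm E\|\bar X\|^4\le d\sum_{j=1}^d\mathrm E\bar X_j^4\lesssim\varepsilon^4$. By the Paley–Zygmund inequality, the probability that $\|\bar X\|\ge\varepsilon/2$ is at least a positive absolute constant. The lower bound follows. □
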